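# Choosing Ridge Weights from the Data: Sharp Rates against the Oracle Weighted Ridge Estimator on Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted Mnet is built to imitate an oracle ridge estimator that knows the relevant covariates, gives each a prescribed weight, and is multiplied by a post-scaling factor $1+\lambda$. We ask how well this oracle can be imitated when its weights are also unknown and the design is arbitrary. For a fixed design with $p$ covariates and Gaussian noise of known variance, we select all $p$ weights from the data. The resulting risk is at most a constant times the oracle's penalized approximation error plus $\log^2p$ times the sum of its variance and the noise variance. The factor $\log^2p$ is optimal.

Suppose next that the squared signal norm is at most $T$ and the oracle's exact risk is at most $\rho T$, in units of the noise variance. For $2/T\le\rho\le1$, $n\ge T$ and $p\ge T^2$, the minimax risk on the worst design is of order $T\min\{1,(\rho\log^2p)^{1/3}\}$ when $\lambda\ge1$. It is of order $T(\rho\log p)^{2/3}$ when $\lambda=0$ and $\rho\log^4p\le1$. A version of the first inequality holds for twice differentiable losses with bounded linear predictors, curvature bounded above and below, and sub-exponential scores. The estimators are not claimed to be efficiently computable.

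**Keywords:** weighted Mnet penalty, oracle weighted ridge, post-scaling, correlated covariates, minimax rate

# Chapter 1. Introduction

## 1.1 Overview

When covariates are highly correlated, averaging over a group can predict much better than selecting a few of its members. This motivates the elastic net of Zou and Hastie [2005] and the Mnet of Huang et al. [2010]. Kim and Jeon [2014] gave each covariate its own ridge weight, so that groups of different sizes can be shrunk differently. Kim [2014] extended this weighted Mnet to twice differentiable convex losses. The oracle theorem there states that the weighted Mnet equals an oracle weighted ridge estimator with probability tending to one.

That theorem leaves two matters open. It assumes that sparse eigenvalues of the Hessian stay away from zero, which excludes the nearly collinear groups that motivate the method. It also takes the weights as given. Three recipes for them are proposed, without a comparison to the best weights.

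In this paper the oracle may choose the support, all weights and the post-scaling factor with full knowledge of the signal. We determine how much of its accuracy can be recovered from the data. The contributions are as follows. The first three concern a fixed design and Gaussian noise of known variance.

- We prove an oracle inequality over all weight vectors, with no condition on the design. The complexity of a smoother $S$ enters through its variance $\operatorname{tr}S^2$. Subset selection gives a bound with $\operatorname{tr}S$, which can be polynomially larger.
- We show that the factor $\log^2p$ in this inequality is necessary, whereas $\log p$ suffices for orthogonal designs.
- We bound the minimax risk over all signals that some oracle weighted ridge estimator predicts well. For $n\ge T$ and $p\ge T^2$, the bounds match on the worst design when $\lambda\ge1$, and also for smaller $\lambda$ when the oracle is sufficiently accurate.
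- We extend the oracle inequality, with an additional $\log n$ term, to losses such as the logistic and Poisson losses with bounded linear predictors.

The main tool is a covering theorem. Although the weights have $p$ free parameters, all smoothers with $\operatorname{tr}S^2\le m$ can be replaced by a list of only $\exp(Cm\log^2p)$ of them.

## 1.2 Outline of the paper

Chapter 2 reviews related work. Chapter 3 states the results, and Chapter 4 describes the construction. Chapter 5 gives an example and Chapter 6 concludes. The proofs are in the Appendix.

# Chapter 2. Literature Review: Tuning Ridge Penalties

## 2.1 Orthogonal designs and given penalty matrices

Ridge regression with separate weights goes back to Hoerl and Kennard [1970]. For an orthogonal design, the best weights give the ideal linear shrinkage. Donoho and Johnstone [1994] showed that thresholding attains its risk, plus one unit of noise variance, within a factor of order $\log p$.

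For general designs, Kneip [1994] treated ordered families, such as a ridge path with one tuning parameter. Bellec and Yang [2019] proved that tuning over $q$ given penalty matrices costs only $O(\sigma^2(1+\log q))$. Arlot and Bach [2009] and Bellec [2018] treated finite families of linear smoothers, with a cost logarithmic in the size of the family. A grid for $p$ separate weights has size exponential in $p$, so applying these results to it gives a cost of order at least $p$.

## 2.2 Sparse methods

Penalized subset selection has risk at most a constant times

$$\min_J\{\operatorname{dist}^2(\mu,\operatorname{span}X_J)+\sigma^2(1+|J|)\log p\}$$

on every design (Birgé and Massart [2001]; Bunea et al. [2007]). Determinantal sampling produces a subset of expected size $\operatorname{tr}S$ that approximates as well as a ridge smoother $S$; see Dereziński et al. [2020] and Lemma 1 below. Together these give our inequality (3.2) with $(1+\operatorname{tr}S)\log p$ in place of $(1+\operatorname{tr}S^2)\log^2p$. This is the closest earlier bound that we know.

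The difference between the two traces comes from the many small eigenvalues that arise when ridge averages a large group. Chapter 5 shows that it can decide whether the bound says anything at all.

## 2.3 Techniques used

We use Maurey's sampling argument (Pisier [1981]) and the median of means (Nemirovsky and Yudin [1983]). We also use a small-ball argument in the spirit of Mendelson [2015], and the representation of a distribution by a short sample that answers a class of queries (Blum et al. [2013]). The selection arguments follow Barron and Cover [1991].

# Chapter 3. Theoretical Properties

## 3.1 Definition of the oracle weighted ridge estimator

Let $X=(x_1,\dots,x_p)$ be a fixed $n\times p$ matrix with $p\ge3$, and put $L=\log p$. Until Section 3.4 we observe

$$y=\mu+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$

where $\sigma$ is known and $\mu\in\mathbb R^n$ is arbitrary. The letters $C$ and $c$ denote positive universal constants, whose values may change.

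For $w\in[0,\infty]^p$, define the smoother $S_w$ by $S_wy=X\hat\beta(w)$, where

$$\hat\beta(w)\in\arg\min_\beta\Big\{\|y-X\beta\|^2+\sum_{j=1}^pw_j\beta_j^2\Big\}.$$

A weight $w_j=\infty$ excludes covariate $j$, and $w_j=0$ leaves it unpenalized. Thus $w$ specifies a support as well as the shrinkage on it. The post-scaled fit is $(1+\lambda)S_wy$ with $\lambda\ge0$. For squared loss, the fit of every oracle weighted ridge estimator of Kim [2014] has this form, after the factor $n\lambda_2$ there is absorbed into $w$.

The penalized approximation error and the variance of $S_w$ are

$$B_w(\mu)=\min_\beta\Big\{\|\mu-X\beta\|^2+\sum_jw_j\beta_j^2\Big\}=\mu'(I-S_w)\mu,\qquad V_w=\operatorname{tr}S_w^2 .$$

Since $0\preceq S_w\preceq I$, the risk of $S_wy$ is at most $B_w(\mu)+\sigma^2V_w$.

## 3.2 Oracle inequality over all weights

**Theorem 1.** *For every $X$ and every integer $m\ge1$ there is a finite set $\mathcal L_m\subset[0,\infty]^p$ with the following properties.*

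1. *$\log|\mathcal L_m|\le CmL^2$, and $V_v\le Cm$ for all $v\in\mathcal L_m$.*
2. *For every $w\in[0,\infty]^p$ with $V_w\le m$ and every $\mu\in\mathbb R^n$, some $v\in\mathcal L_m$ satisfies $B_v(\mu)\le3B_w(\mu)$.*

Let $\pi$ put mass $1/2$ on $(\infty,\dots,\infty)$ and spread mass $1/(2p)$ uniformly over each of $\mathcal L_1,\dots,\mathcal L_p$. It depends on $X$ only. Select the weights by a penalized version of Mallows' $C_p$:

$$\hat w\in\arg\min_{v:\,\pi_v>0}\Big\{\|y-S_vy\|^2+2\sigma^2\operatorname{tr}S_v+16\sigma^2\log(1/\pi_v)\Big\},\qquad \hat\mu=S_{\hat w}y. \tag{3.1}$$

**Theorem 2.** *For every $X$ and every $\mu$,*

$$E\|\hat\mu-\mu\|^2\le\inf_{w\in[0,\infty]^p}\big\{6B_w(\mu)+C\sigma^2(1+V_w)\log^2p\big\}. \tag{3.2}$$

No eigenvalue, sparsity or signal strength condition is needed. The estimator is itself a weighted ridge fit, with variables and weights chosen from the data.

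## 3.3 Comparison with the exact risk of the oracle

We now compare with the oracle's actual mean squared error and allow post-scaling. Let $\mathcal M_X(T,\rho,\lambda)$ be the set of $\mu$ such that

$$\|\mu\|^2\le T\sigma^2\quad\text{and}\quad E\|(1+\lambda)S_wy-\mu\|^2\le\rho T\sigma^2\ \text{ for some }w\in[0,\infty]^p .$$

The weights may depend on $\mu$ in any way. The number $\rho$ measures the oracle's error relative to the signal size. Put

$$\eta=\frac{\lambda}{1+\lambda},\qquad \psi=\big\{(\eta+\sqrt\rho)^2\rho L^2\big\}^{1/3}.$$

**Theorem 3.** *Let $\lambda\ge0$, $T\ge2$ and $2/T\le\rho\le1$.*

*(a) For every $X$, the estimator (3.1), which does not use $T$, $\rho$ or $\lambda$, satisfies*

$$\sup_{\mu\in\mathcal M_X(T,\rho,\lambda)}E\|\hat\mu-\mu\|^2\le CT\sigma^2\min\{1,\ \psi+\rho L^2\}.$$

*(b) If $n\ge T$ and $p\ge T^2$, there is an $n\times p$ design on which every estimator $\tilde\mu$ satisfies*

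$$\sup_{\mu\in\mathcal M_X(T,\rho,\lambda)}E\|\tilde\mu-\mu\|^2\ge cT\sigma^2\min\{\psi,\ \eta+\sqrt\rho\}.$$

If $\rho L^2\le\eta+\sqrt\rho$, then $\rho L^2\le\psi\le\eta+\sqrt\rho$. If $\lambda\ge1$, then $1/2\le\eta+\sqrt\rho\le2$. The bounds therefore match in both cases.

**Corollary 1.** *Under the conditions of Theorem 3(b), up to universal constants,*

$$\sup_X\ \inf_{\tilde\mu}\ \sup_{\mu\in\mathcal M_X(T,\rho,\lambda)}\frac{E\|\tilde\mu-\mu\|^2}{T\sigma^2}\asymp
\begin{cases}
\min\{1,(\rho\log^2p)^{1/3}\}, & \lambda\ge1,\\
(\rho\log p)^{2/3}, & \lambda=0,\ \rho\log^4p\le1,\\
\psi, & \rho\log^2p\le\eta+\sqrt\rho .
\end{cases}$$

So when the oracle may choose its post-scaling, $\rho\log^2p\to0$ is necessary and sufficient for vanishing relative error on all designs, in this range of dimensions. Post-scaling also enlarges the set of signals that the oracle predicts well, enough to change the exponent of $\rho$ from $2/3$ to $1/3$.

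**Corollary 2.** *Fix $C_1>0$. Suppose that on every design with $p$ columns some estimator has risk at most $\inf_w\{C_1B_w(\mu)+\Psi\sigma^2(1+V_w)\}$ for all $\mu$. Then $\Psi\ge c_1\log^2p$ for all $p\ge p_1$, where $c_1>0$ and $p_1$ depend only on $C_1$.*

## 3.4 Twice differentiable losses

Let $y_1,\dots,y_n$ be independent, let $l(y,t)$ be a loss, and let $\theta\in\mathbb R^n$ be the target linear predictor. We assume the following conditions, with known positive constants.

**A1** $\theta\in[-b,b]^n$, and $c_*\le\partial_t^2l(y,t)\le c^*$ for all $y$ and all $|t|\le b$.

**A2** The scores $\xi_i=\partial_tl(y_i,\theta_i)$ satisfy $Ee^{s\xi_i}\le e^{\omega s^2/2}$ for $|s|\le s_0$.

Both conditions hold in logistic and Poisson regression with bounded linear predictors. Neither involves the design.

**Theorem 4.** *Under A1 and A2, for every $X$ there is an estimator $\hat\theta$ such that*

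$$E\|\hat\theta-\theta\|^2\le C'\inf_w\big\{B_w(\theta)+(1+V_w)(\log^2p+\log n)\big\},$$

*where $C'$ depends only on $b,c_*,c^*,\omega$ and $s_0$.*

Here $\hat\theta$ minimizes a penalized empirical loss over a finite set of vectors. It need not be a ridge fit.

# Chapter 4. Construction of the Weights

A *kernel* of the design $X$ is a matrix $K=\sum_jd_jx_jx_j'$ with $d\in[0,\infty)^p$. The weights $w_j=1/d_j$ give $S_w=K(I+K)^{-1}$. If $K$ has eigenvalues $\kappa_i$, put

$$D(K)=\sum_i\min(\kappa_i,1)^2 .$$

This lies between $V_w$ and $4V_w$. To prove Theorem 1, we describe a good substitute for $K$ by a short code.

> 1. Leave $O(m)$ suitable covariates unpenalized. This makes the trace of the remaining kernel at most $2p^2$.
> 2. For $i=0,1,\dots$, record a sample of rescaled columns drawn according to the remaining kernel. Choose a fixed representative among the kernels that share this sample, and use it to update the weights. This removes most eigenvalues above $2^i$.
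> 3. When the remaining kernel has squared Frobenius norm $O(m)$, record $O(m\log p)$ more rescaled columns. They determine the remaining signal up to a small error.

*Figure 4.1: Encoding a weight vector with $V_w\le m$.*

A recorded column costs about $\log p$ bits, and about $m\log p$ columns are recorded. This accounts for the factor $\log^2p$. The sample need not approximate the signal by linear combinations, which could require $\operatorname{tr}S_w$ columns. It only has to identify the signal among the candidates.

# Chapter 5. Example

Let $\sigma=1$ and $x_j=e_0+N^{1/4}e_j$ for $j=1,\dots,N$, where $e_0,\dots,e_N$ are orthonormal. Let $\mu$ be proportional to $\sum_jx_j$ with $\|\mu\|^2=T$.

The matrix $XX'$ has eigenvalue $N+\sqrt N$ in the direction $\mu$, and its other nonzero eigenvalues equal $\sqrt N$. Take $\lambda=1$ and the common weight $N+\sqrt N$. This oracle is unbiased and has variance at most $5$. By Theorem 3, the risk of $\hat\mu$ is $O(T^{2/3}L^{2/3}+L^2)$. This bound still holds when the group is hidden among arbitrary further covariates, with $p$ counting all of them.

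In contrast, the squared distance from $\mu$ to the span of any $s$ members of the group is

$$T\cdot\frac{\sqrt N}{s+\sqrt N}\cdot\frac{N-s}{N}.$$

The minimum over $s$ of this quantity plus $s$ has order $T^{3/4}$ when $T=N$. It has order $T$ when $T=\sqrt N$. In the second case the subset selection bound for this group is no better than the risk of the zero estimator, while the relative error of $\hat\mu$ tends to zero.

# Chapter 6. Concluding Remarks

All ridge weights can be chosen from the data, on any design, at the optimal price $\log^2p$ on the variance.

The diagonal form of the penalty matters. Consider instead the Laplacian penalty of Huang et al. [2011] with an oracle choice of signed adjacencies. For $X=I$ and $\mu\in\{\pm\sigma\}^n$, that oracle approaches the projection onto $\mu$ and has risk close to $\sigma^2$. Every genuine estimator has worst-case risk of order at least $n\sigma^2$ on this set, so Theorem 3(a) has no analogue for that class.

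Three questions remain. The bounds of Theorem 3 need not match when $\lambda$ is small and $\rho L^2>\eta+\sqrt\rho$. We have not extended the exact-risk comparison to general losses. Finally, we give no efficient algorithm, and we do not claim that the weighted Mnet with the proposed correlation-based weights attains these rates.

# Appendix

We take $\sigma=1$. For positive semidefinite matrices we use

$$D(tK)\le t^2D(K)\ \ (t\ge1),\qquad D(QKQ')\le D(K)\ \ (\|Q\|_{op}\le1),$$

$$D(K+K_0)\le2D(K)+2D(K_0).$$

The first two follow from the eigenvalues. The third follows from the Eckart–Young formula $D(K)=\min_A\{\operatorname{rank}A+\|K-A\|_F^2\}$.

For a kernel we write $K=ZZ'$, where $Z$ has columns $z_j=\sqrt{d_j}\,x_j$. Then

$$\mu'(I+K)^{-1}\mu=\min\{\|a\|^2+\|f\|^2:\ \mu=Za+f\}. \tag{A.1}$$

## Proof of Theorem 1

We use Lemmas 1–3, which are proved below.

It suffices to treat $w\in(0,\infty]^p$. Indeed, replacing $w_j$ by $w_j+\epsilon$ does not increase $V_w$, the error $B_w(\mu)$ is recovered as $\epsilon\downarrow0$, and the list is finite. Let $K=ZZ'$ be the kernel of $w$, so that $D(K)\le4m$.

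*Updating weights.* For $d\in[0,\infty]^p$, put $Q_d=(I-S_{1/d})^{1/2}$. A kernel $G$ of the design $Q_dX$ has the form $\sum_je_jQ_dx_jx_j'Q_d$. Fix such a vector $e$ for each $G$. Then

$$Q_{d+e}^2=Q_d(I+G)^{-1}Q_d. \tag{A.2}$$

For finite $d$ this is a matrix identity, and the general case follows by taking limits. It gives $S_{1/(d+e)}=S_{1/d}+Q_dG(I+G)^{-1}Q_d$, and hence

$$\|S_{1/(d+e)}\|_F\le\|S_{1/d}\|_F+D(G)^{1/2}. \tag{A.3}$$

It also shows that $Q_{d+e}KQ_{d+e}$ and $(I+G)^{-1/2}Q_dKQ_d(I+G)^{-1/2}$ have the same eigenvalues, namely those of $K^{1/2}Q_{d+e}^2K^{1/2}$.

*Initial step.* Apply Lemma 1 to the vectors $z_j/\sqrt p$. At most $4m$ eigenvalues of $K$ exceed $1$, and at most $p$ are nonzero. Therefore

$$E|J|=\sum_i\frac{\kappa_i}{p+\kappa_i}\le5m,\qquad E\operatorname{tr}\{(I-P_J)K\}=\sum_i\frac{p\kappa_i}{p+\kappa_i}\le p^2 .$$

By Markov's inequality, some $J$ has $|J|\le10m$ and $\operatorname{tr}\{(I-P_J)K\}\le2p^2$. Set $d^0_j=\infty$ on $J$ and $d^0_j=0$ elsewhere. Then $Q_{d^0}=I-P_J$.

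*Iteration.* Write $K_i=Q_{d^i}KQ_{d^i}$, which is a kernel of $Q_{d^i}X$. Define

$$\delta_i=\frac1{4(i+1)^2},\qquad m_0=4m,\qquad m_{i+1}=\Big(\frac14+\delta_i\Big)m_i .$$

Since $\prod_{k\ge1}(1+k^{-2})<6$, we have $m_i\le24m\,4^{-i}$. We maintain

$$D(K_i/2^i)\le m_i,\qquad \operatorname{tr}K_i\le2p^2 .$$

These hold for $i=0$. While $m_i\ge1$, apply Lemma 2 to $K_i/2^i$ in the design $Q_{d^i}X$, with parameters $m_i$ and $\delta_i$. Use the resulting $G$ to set $d^{i+1}=d^i+e$.

The trace does not increase, $D(K_{i+1}/2^i)\le m_i$, and $K_{i+1}/2^i$ has at most $\delta_im_i$ eigenvalues above $1$. Hence

$$D(K_{i+1}/2^{i+1})\le m_i/4+\delta_im_i=m_{i+1}.$$

Stop at the first $t$ with $m_t<1$. All eigenvalues of $K_t/2^t$ are then below $1$, so $\|K_t\|_F^2\le4^tm_t\le24m$.

*Final step.* By (A.1), write $\mu=Za+f$ with $\|a\|^2+\|f\|^2=B_w(\mu)$. Put $Q=Q_{d^t}$. Apply Lemma 3, with parameter $24m$, to $K_t=(QZ)(QZ)'$ and the vector $QZa$. Let $G$ and $e$ be the result, and set $v=1/(d^t+e)$. By (A.2),

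$$B_v(\mu)^{1/2}=\|(I+G)^{-1/2}Q\mu\|\le\sqrt2\,\|a\|+\|f\|\le\{3B_w(\mu)\}^{1/2}.$$

*Counting.* Let $\mathcal L_m$ consist of all $v$ that arise in this way. At each step, the set of available choices depends only on $X$, $m$ and the earlier choices. Thus

$$\log|\mathcal L_m|\le10m\log(p+1)+CL^2\Big(\sum_im_i\delta_i^{-7}+m\Big)\le CmL^2 .$$

By (A.3),

$$\|S_v\|_F\le\sqrt{10m}+C\sum_i\sqrt{m_i}\,\delta_i^{-2}+\sqrt{24m}\le C\sqrt m .\qquad\square$$

**Lemma 1** (see Dereziński et al. [2020]). *Let $g_1,\dots,g_p\in\mathbb R^n$ and $M=\sum_jg_jg_j'$. Let $P_J$ be the projection onto $\operatorname{span}\{g_j:j\in J\}$. There is a random set $J$, containing only indices with $g_j\ne0$, such that*

$$E(I-P_J)=(I+M)^{-1},\qquad E|J|=\operatorname{tr}\{M(I+M)^{-1}\}.$$

*Proof.* Let $\Delta_J$ be the Gram determinant of $(g_j)_{j\in J}$, with $\Delta_\emptyset=1$. Then $\det(I+sM)=\sum_Js^{|J|}\Delta_J$. Draw $J$ with probability $\Delta_J/\det(I+M)$. Differentiating at $s=1$ gives $E|J|$. Adding one more vector $h$ to the collection gives

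$$\det(I+M)\{1+h'(I+M)^{-1}h\}=\sum_J\Delta_J\{1+\|(I-P_J)h\|^2\}.$$

This proves the first identity. $\square$

**Lemma 2.** *Let $m\ge1$ and $0<\delta\le1$. Every design with $p$ columns has a set of at most $\exp(Cm\delta^{-7}L^2)$ kernels $G$, each with $D(G)\le Cm\delta^{-4}$, with the following property. If a kernel $K$ satisfies $D(K)\le m$ and $\operatorname{tr}K\le2p^2$, then for some $G$ in the set, $(I+G)^{-1/2}K(I+G)^{-1/2}$ has at most $\delta m$ eigenvalues above $1$.*

*Proof.* Put $\alpha=\delta/40960$ and $\gamma=\alpha^2/20$.

*Step 1: a random column that detects large eigenvalues.* Fix a representation $K=ZZ'$. Let $\Pi$ be the spectral projection of $Z'Z$ for the eigenvalues above $1/2$. Then $\operatorname{tr}\Pi\le4m$.

Put $q_j=\Pi_{jj}/(4m)$. Let $\bar U=z_j/\sqrt{q_j}$ with probability $q_j$, and $\bar U=0$ with the remaining probability. Then $E\bar U\bar U'\preceq K$.

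Define $U=0$ if $\|\bar U\|^2\notin[\alpha,2p^2/\alpha]$. Otherwise obtain $U$ by rounding the length of $\bar U$ down to an integer power of two. We still have $EUU'\preceq K$. Moreover, $U$ takes values in a set $\mathcal U$ that does not depend on $K$, with $|\mathcal U|\le Cp\log(p/\alpha)$. In particular, $\log(2|\mathcal U|+1)\le CL\delta^{-1/2}$.

Let $\mathcal E$ be a subspace of dimension $k>\delta m$ on which $u'Ku>\|u\|^2$ for $u\ne0$. We claim that some $u\in\mathcal E$ satisfies

$$u'Ku\le1,\qquad P\big(|\langle u,U\rangle|\ge2\sqrt\alpha\big)\ge\alpha. \tag{A.4}$$

Let $\Gamma$ be the projection onto the $k$-dimensional space $Z'\mathcal E\subset\mathbb R^p$. For $g=Z'u$ with $u\in\mathcal E$, we have $\|(I-\Pi)g\|^2\le\|u\|^2/2\le\|g\|^2/2$. Hence

$$\frac k2\le\operatorname{tr}(\Gamma\Pi)\le\sum_j\sqrt{\Gamma_{jj}\Pi_{jj}} .$$

Let $J$ be the set of $j$ with $\Pi_{jj}>0$ and $\Gamma_{jj}\ge\{k/(16m)\}^2\Pi_{jj}$. The indices outside $J$ contribute at most $k/4$ to the sum. The Cauchy–Schwarz inequality then gives $\sum_{j\in J}\Pi_{jj}\ge k/16$. Therefore $\sum_{j\in J}q_j\ge\delta/64$.

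Let $g$ be a standard Gaussian vector in $Z'\mathcal E$. For each $j\in J$, the event $\{g_j^2\ge\Gamma_{jj}/4,\ \|g\|^2\le10k\}$ has probability at least $0.6-0.1=1/2$. So there is a fixed $g$ with $\|g\|^2\le10k$ for which the indices $j\in J$ with $g_j^2\ge\Gamma_{jj}/4$ have total $q$-mass at least $\delta/128$.

Choose $u\in\mathcal E$ with $Z'u=g/\sqrt{10k}$. Then $\|u\|^2\le u'Ku\le1$, and for those indices

$$\frac{\langle u,z_j\rangle^2}{q_j}\ge\frac{m\Gamma_{jj}}{10k\,\Pi_{jj}}\ge\frac{k}{2560m}\ge16\alpha .$$

Thus $|\langle u,\bar U\rangle|\ge4\sqrt\alpha$ with probability at least $\delta/128\ge2\alpha$. The lower truncation does not affect this event, because $\|u\|\le1$. The upper truncation has probability at most $\alpha$, because $E\|\bar U\|^2\le2p^2$. Rounding loses at most a factor of two. This proves (A.4).

*Step 2: the list.* Put $s=\lfloor8m/\gamma^2\rfloor$. A *test* is a set

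$$\{x\in\mathcal U:|\langle z,x\rangle|>\sqrt\alpha\},$$

where $z$ is a linear combination of at most $s$ columns of the design.

For a fixed choice of columns, a test is determined by which of $2|\mathcal U|$ affine functions of at most $s$ variables are positive. By Sauer's lemma there are at most $(2|\mathcal U|+1)^s$ such patterns. There are at most $(p+1)^s$ choices of columns. So the number of tests is at most $\exp(CsL\delta^{-1/2})$.

Draw $\lceil C\alpha^{-2}sL\delta^{-1/2}\rceil$ independent copies of $U$. By Hoeffding's inequality and a union bound, some outcome has empirical frequency within $\alpha/4$ of the true probability for every test. Assign one such sequence to $K$. The number of possible sequences is at most $\exp(Cm\delta^{-7}L^2)$.

For each sequence that is assigned, choose one kernel $K_0$ to which it is assigned, and put $G=K_0/\gamma$ in the list. Then $D(G)\le m/\gamma^2\le Cm\delta^{-4}$.

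*Step 3: verification.* Let $K$ and $K_0$ share a sequence, and let $U$ and $U_0$ be their random vectors. Their probabilities on any test differ by at most $\alpha/2$.

Suppose the conclusion fails for $G=K_0/\gamma$. Then $u'Ku>\|u\|^2+u'K_0u/\gamma$ for all nonzero $u$ in a subspace of dimension greater than $\delta m$. Take $u$ in this subspace satisfying (A.4). It has $\|u\|\le1$ and $u'K_0u\le\gamma$.

Write $H=(K+K_0)/\gamma=\sum_jh_jx_jx_j'$, so that $D(H)\le4m/\gamma^2$. Apply Lemma 1 to $g_j=\sqrt{h_j}\,H^{1/2}x_j$, for which $M=H^2$. This gives

$$E|J|\le D(H),\qquad E\|(I-P_J)H^{1/2}u\|^2=u'H(I+H^2)^{-1}u\le\tfrac12 .$$

By Markov's inequality, some linear combination $z$ of at most $s$ columns satisfies $(z-u)'H(z-u)\le1$. Hence $(z-u)'K(z-u)\le\gamma$ and $z'K_0z\le4\gamma$. Markov's inequality and (A.4) now yield

$$P(|\langle z,U\rangle|>\sqrt\alpha)\ge\alpha-\frac\gamma\alpha=\frac{19\alpha}{20},\qquad P(|\langle z,U_0\rangle|>\sqrt\alpha)\le\frac{4\gamma}\alpha=\frac\alpha5 .$$

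These differ by at least $3\alpha/4$, a contradiction. $\square$

**Lemma 3.** *Let $m\ge1$. Every design with $p$ columns has a set of at most $\exp(CmL^2)$ kernels $G$, each with $\|G\|_F^2\le m$, with the following property. If a kernel $K=ZZ'$ satisfies $\|K\|_F^2\le m$ and $\operatorname{tr}K\le2p^2$, and $\nu=Za$, then $\nu'(I+G)^{-1}\nu\le2\|a\|^2$ for some $G$ in the set.*

*Proof.* We may assume $\|a\|=1$. Ignore zero columns and normalize the others, so that $d_j\le2p^2$. Put $\beta_j=\sqrt{d_j}\,a_j$. Obtain $\bar a$ from $a$ by setting to zero the entries with $|\beta_j|<1/(2p)$. Then $\bar\nu=Z\bar a$ satisfies $\|\nu-\bar\nu\|\le1/2$.

For each remaining $j$, put $q_j=(a_j^2+1/p)/2$, and let $h_j$ be the smallest integer power of two that is at least $|\beta_j|/q_j$. Then

$$\frac1{2p}\le h_j\le3p^{3/2},\qquad \sum_j\frac{|\beta_j|}{h_j}\le1,\qquad |\beta_j|h_j\le4d_j .$$

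Let $U=\operatorname{sign}(\beta_j)h_jx_j$ with probability $|\beta_j|/h_j$, and $U=0$ otherwise. Then $EU=\bar\nu$ and $EUU'\preceq4K$. The values of $U$ lie in a fixed set of size at most $CpL$.

Draw $k$ groups of $s=\lceil4096m\rceil$ independent copies of $U$, where $k$ is the smallest odd integer with $k\ge8\log(2p)$. Let $t_j$ be the median of the $k$ group averages of $\langle x_j,U\rangle$. Consider the inequality

$$|t_j-\langle x_j,\bar\nu\rangle|\le4(x_j'Kx_j/s)^{1/2}. \tag{A.5}$$

By Chebyshev's inequality, a single group average violates this bound with probability at most $1/4$. By Hoeffding's inequality, the median violates it with probability at most $e^{-k/8}\le1/(2p)$. So some array of draws satisfies (A.5) for all $j$. Assign one such array to $(Z,a)$. There are at most $\exp(CmL^2)$ arrays.

For each assigned array choose one representative $(Z_0,a_0)$, and put $K_0=Z_0Z_0'$ in the list. Suppose $(Z,a)$ has the same array. Put $\Delta=\bar\nu-\bar\nu_0$ and $H=K+K_0$. By (A.5),

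$$\langle x_j,\Delta\rangle^2\le32\,x_j'Hx_j/s\quad\text{for all }j.$$

Multiply by the nonnegative coefficient of $x_jx_j'$ in $H$ and sum over $j$. This gives

$$\Delta'H\Delta\le32\|H\|_F^2/s\le128m/s .$$

On the other hand,

$$\|\Delta\|^2=\langle\bar a,Z'\Delta\rangle-\langle\bar a_0,Z_0'\Delta\rangle\le(2\Delta'H\Delta)^{1/2}.$$

Hence $\|\Delta\|^4\le256m/s\le1/16$, and $\|\nu-Z_0\bar a_0\|\le1$. The result follows from (A.1) with $G=K_0$. $\square$

## Proof of Theorem 2

Fix $v$, and write $S=S_v$ and $b=(I-S)\mu$. Define

$$\ell_v=\|Sy-\mu\|^2,\qquad \hat r_v=\|y-Sy\|^2+2\operatorname{tr}S-\|\varepsilon\|^2 .$$

Both have expectation $r_v=\|b\|^2+\operatorname{tr}S^2$. Expanding the squares gives

$$\ell_v-2\hat r_v=-r_v+a'\varepsilon+\varepsilon'M\varepsilon-\operatorname{tr}M,\qquad a=(2S-4I)b,\quad M=4S-S^2 .$$

Here $\|a\|\le4\|b\|$, $\|M\|_F\le4\|S\|_F$ and $0\preceq M\preceq3I$. Diagonalizing $M$ and evaluating the Gaussian integral, we obtain for $t=1/32$

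$$\log Ee^{t(a'\varepsilon+\varepsilon'M\varepsilon-\operatorname{tr}M)}\le t^2\|a\|^2+2t^2\|M\|_F^2\le32t^2r_v=tr_v .$$

Therefore $E\sum_v\pi_ve^{(\ell_v-2\hat r_v)/32}\le1$. Keep only the term $v=\hat w$, and apply Jensen's inequality and then (3.1). This gives

$$E\ell_{\hat w}\le2E\{\hat r_{\hat w}+16\log(1/\pi_{\hat w})\}\le2\min_v\{r_v+16\log(1/\pi_v)\}. \tag{A.6}$$

Given $w$, let $m=\max\{1,\lceil V_w\rceil\}\le p$, and take $v\in\mathcal L_m$ from Theorem 1. Then $r_v\le3B_w(\mu)+Cm$ and $\log(1/\pi_v)\le CmL^2$. This proves (3.2). $\square$

## Proof of Theorem 3

Put $r=\rho T\ge2$ and $A=T(\eta+\sqrt\rho)\le2T$. Then $T\psi=(A^2rL^2)^{1/3}$.

**Part (a).** Let $w$ witness $\mu\in\mathcal M_X(T,\rho,\lambda)$. Work in an eigenbasis of $S_w$, with eigenvalues $s_i$, and put $b_i=1-(1+\lambda)s_i$. Then

$$\sum_ib_i^2\mu_i^2+(1+\lambda)^2\sum_is_i^2\le r .$$

For $g\ge1$, let $t=g(1+\lambda)$ and $v=w/t$. The smoother $S_v$ has the same eigenvectors, with eigenvalues $ts_i/(1-s_i+ts_i)\le ts_i$. Hence $V_v\le g^2r$.

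The coordinates with $b_i\ge1/2$ contribute at most $4r$ to $B_v(\mu)$. For the others, $ts_i\ge g/2$ and $1-s_i=\eta+b_i/(1+\lambda)$. The corresponding eigenvalue of $I-S_v$ is therefore at most $2(\eta+|b_i|)/g$. Since $\sum_i|b_i|\mu_i^2\le\sqrt{rT}$, we obtain

$$B_v(\mu)\le4r+2A/g,\qquad V_v\le g^2r. \tag{A.7}$$

Apply Theorem 2 with $g=\max\{1,(A/(rL^2))^{1/3}\}$. The risk is at most $C\{(A^2rL^2)^{1/3}+rL^2\}$. Taking $v=(\infty,\dots,\infty)$ in (A.6) also gives the bound $2T+32\log2\le CT$.

**Part (b).** Put $M=\min\{A,(A^2rL^2)^{1/3}\}$. We must show that the minimax risk is at least $cM$.

A uniform sign observed in standard Gaussian noise is misclassified with probability at least $\Phi(-1)>1/7$. Its Bayes risk under squared loss is therefore at least $1/7$.

If $M<64$, take any design and let $\mu$ be plus or minus a unit vector. The zero estimator shows that both signals belong to the class, and the bound $1/7$ suffices. This case includes $L<4$, since then $M\le2\sqrt p<15$.

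Assume now that $M\ge64$, so that $L\ge4$. Put $q_0=\min\{L/2,\sqrt M/4\}\ge2$. By Bertrand's postulate there is a prime $q\in(q_0/2,q_0]$. Let $F=\lfloor M/(16q^2)\rfloor\ge1$ and $N=Fq^2$. Then

$$M/32\le N\le M/16,\qquad N+1\le n,\qquad N2^q\le T\sqrt p\le p .$$

Using $A\ge M$ and $r\ge2$, we also have

$$A^2rq^2\ge\min\{A^2rL^2/16,\ A^2rM/64\}\ge M^3/32\ge32N^3. \tag{A.8}$$

*The design.* Let $e_0,\dots,e_N$ be coordinate vectors. Identify $\{1,\dots,N\}$ with $F$ disjoint copies of the affine plane $\mathbb F_q^2$, and consider the nonvertical lines in these planes. There are $N$ such lines. Each has $q$ points, each point lies on $q$ of them, and two distinct lines share at most one point.

For each such line $\ell$ and each $s\in\{\pm1\}^\ell$, include the column

$$x_{\ell,s}=\sqrt{T-N}\,e_0+\frac Nq\sum_{i\in\ell}s_ie_i .$$

Repeat columns to reach $p$. For $u\in\{\pm1\}^N$, define

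$$\mu_u=\sqrt{T-N}\,e_0+\sum_{i=1}^Nu_ie_i,\qquad\text{so that }\|\mu_u\|^2=T .$$

*The oracle.* Let $\zeta=x_{\ell,u|_\ell}$, where $\ell$ is a uniformly random line. Then $E\zeta=\mu_u$, and $\langle\zeta,\mu_u\rangle=T$ for every $\ell$. Hence $\Sigma=\operatorname{Cov}(\zeta)$ satisfies $\Sigma\mu_u=0$.

Let $\tilde\ell$ and $\tilde\zeta$ be an independent copy. We have

$$\langle\zeta-\mu_u,\tilde\zeta-\mu_u\rangle=(N/q)^2|\ell\cap\tilde\ell|-N,$$

and this variable has mean zero. The two lines coincide with probability $1/N$ and lie in the same plane with probability $1/F$. Therefore

$$\|\Sigma\|_F^2\le\Big(\frac Nq\Big)^4E|\ell\cap\tilde\ell|^2\le\Big(\frac Nq\Big)^4\Big(\frac{q^2}N+\frac1F\Big)=\frac{2N^3}{q^2}. \tag{A.9}$$

Put $h=\sqrt\rho/2$ and $\kappa=\{(1+\lambda)(\eta+h)\}^{-1}$. The matrix

$$K=\frac\kappa T\,E\zeta\zeta'=\frac\kappa T(\mu_u\mu_u'+\Sigma)$$

is a kernel of the design. The post-scaled smoother $(1+\lambda)K(I+K)^{-1}$ has eigenvalue $1/(1+h)$ in the direction $\mu_u$. Its squared bias is thus at most $Th^2=r/4$. By (A.8) and (A.9), its variance is at most

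$$1+\frac{\|\Sigma\|_F^2}{T^2(\eta+h)^2}\le1+\frac{8N^3}{q^2A^2}\le1+\frac r4 .$$

Its risk is at most $1+r/2\le r$. Hence every $\mu_u$ belongs to $\mathcal M_X(T,\rho,\lambda)$.

Under the uniform prior on $u$, the $N$ signs are independent and are observed in independent noise. The Bayes risk is at least $N/7\ge M/224$. $\square$

## Proof of Corollary 2

Take $n=T=\lceil L^2\rceil$, $\rho=2/T$ and $\lambda=1$. For large $p$, Theorem 3(b) applies and gives the lower bound $cT$. By (A.7), the assumed estimator has risk at most

$$C_1(8+4T/g)+\Psi(1+2g^2)$$

on the same class, for every $g\ge1$. Choose $g=\max\{1,16C_1/c\}$. Once $8C_1\le cT/4$, it follows that $\Psi\ge cT/\{2(1+2g^2)\}$. $\square$

## Proof of Theorem 4

For each $v$ with $\pi_v>0$, let $W_v$ be the span of the eigenvectors of $S_v$ with eigenvalue at least $1/2$. Then

$$\dim W_v\le4V_v,\qquad \operatorname{dist}^2(\theta,W_v)\le2B_v(\theta).$$

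Take a $1$-net of the ball of radius $b\sqrt n$ in $W_v$, with at most $(1+2b\sqrt n)^{\dim W_v}$ points. Clip the coordinates of its points to $[-b,b]$, which does not increase their distance to $\theta$. Spread the mass $\pi_v$ uniformly over these points. This defines a probability $\bar\pi$ on a finite subset of $[-b,b]^n$.

By Theorem 1, for every $w$ this subset contains a point $t$ with

$$\|t-\theta\|^2\le12B_w(\theta)+2,\qquad \log(1/\bar\pi_t)\le C'(1+V_w)(L^2+\log n). \tag{A.10}$$

Put $\tau=\max\{2\omega/c_*,\,2b/s_0\}$. Let $\hat\theta$ minimize $\sum_il(y_i,t_i)+\tau\log(1/\bar\pi_t)$ over the subset.

Write $\Lambda(t)=\sum_i\{l(y_i,t_i)-l(y_i,\theta_i)\}$. By A1,

$$\frac{c_*}2\|t-\theta\|^2\le\Lambda(t)-\langle\xi,t-\theta\rangle\le\frac{c^*}2\|t-\theta\|^2 .$$

Condition A2 implies $E\xi=0$. Together with the choice of $\tau$, it also gives, for each fixed $t$,

$$E\exp\Big[\Big\{\frac{c_*}4\|t-\theta\|^2-\Lambda(t)\Big\}\Big/\tau\Big]\le1 .$$

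Summing against $\bar\pi$ and applying Jensen's inequality as in (A.6), we obtain

$$\frac{c_*}4E\|\hat\theta-\theta\|^2\le E\{\Lambda(\hat\theta)+\tau\log(1/\bar\pi_{\hat\theta})\}\le\min_t\Big\{\frac{c^*}2\|t-\theta\|^2+\tau\log(1/\bar\pi_t)\Big\}.$$

The result follows from (A.10). $\square$

# References

S. Arlot and F. Bach. Data-driven calibration of linear estimators with minimal penalties. Advances in Neural Information Processing Systems, 2009.

A.R. Barron and T.M. Cover. Minimum complexity density estimation. IEEE Transactions on Information Theory, 37:1034–1054, 1991.

P.C. Bellec. Optimal bounds for aggregation of affine estimators. Annals of Statistics, 46:30–59, 2018.

P.C. Bellec and D. Yang. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517, 2019.

L. Birgé and P. Massart. Gaussian model selection. Journal of the European Mathematical Society, 3:203–268, 2001.

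A. Blum, K. Ligett, and A. Roth. A learning theory approach to noninteractive database privacy. Journal of the ACM, 60(2), 2013.

F. Bunea, A.B. Tsybakov, and M.H. Wegkamp. Aggregation for Gaussian regression. Annals of Statistics, 35:1674–1697, 2007.

M. Dereziński, R. Khanna, and M.W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. Advances in Neural Information Processing Systems, 2020.

D.L. Donoho and I.M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. Biometrika, 81:425–455, 1994.

A.E. Hoerl and R.W. Kennard. Ridge regression: Biased estimation for nonorthogonal problems. Technometrics, 12:55–67, 1970.

J. Huang, P. Breheny, S. Ma, and C.-H. Zhang. The Mnet method for variable selection. Technical report, University of Iowa, 2010.

J. Huang, S. Ma, H. Li, and C.-H. Zhang. The sparse Laplacian shrinkage estimator for high-dimensional regression. Annals of Statistics, 39:2021–2046, 2011.

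J. Kim. Weighted Mnet Penalty for Twice Differentiable Convex Losses on High Dimensions. PhD thesis, Seoul National University, 2014.

Y. Kim and J. Jeon. Weighted Mnet penalty for highly correlated. Manuscript, Seoul National University, 2014. As cited in Kim [2014].

A. Kneip. Ordered linear smoothers. Annals of Statistics, 22:835–866, 1994.

S. Mendelson. Learning without concentration. Journal of the ACM, 62(3), 2015.

A.S. Nemirovsky and D.B. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1981.

H. Zou and T. Hastie. Regularization and variable selection via the elastic net. Journal of the Royal Statistical Society, Series B, 67:301–320, 2005.
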